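# A Short Proof That the Multinomial Normalizing Sum Has No Generic Recurrence over Data Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic complexity of a multinomial variable with $L$ values and $n$ observations involves a normalizing sum $\mathcal C(L,n)$. Mononen and Myllymäki proved that the numbers $\mathcal C(L,n)n^n/n!$ satisfy no homogeneous linear recurrence over $n$ with coefficients polynomial in $L$ and $n$. Their proof rests on the non-holonomicity of $n^n$, which they quote. In this paper we prove the theorem from the definition of the sum, for each fixed $L\ge1$. By Fermat's little theorem, one subtraction turns any such recurrence into a shorter one, so none can exist. We also give short proofs of their other two theorems. Finally, we show that for each $L\ge2$ the sum $\mathcal C(L,n)$ itself has no such recurrence, which restores a claim withdrawn in their errata.

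## 1. Introduction

In Minimum Description Length model selection, models are compared by their *stochastic complexity*, the negative logarithm of the normalized maximum likelihood of the data. For $n$ observations of a multinomial variable with $L$ values, the normalizing sum is $\mathcal C(L,n)=t_L(n)/n^n$, where

$$t_L(n)=\sum_{h_1+\cdots+h_L=n}\frac{n!}{h_1!\cdots h_L!}\,h_1^{h_1}\cdots h_L^{h_L}. \tag{1}$$

Here the $h_i$ are non-negative integers and $0^0=1$. The sum can be computed quickly by a recurrence over $L$, and one would like to have a recurrence over $n$ as well.

The main theorem of Mononen and Myllymäki [10, Theorem 3, as corrected in the errata] says that there is no identity

$$\sum_{l=0}^{r}P_l(L,n)\,\mathcal C(L,n-l)\frac{(n-l)^{n-l}}{(n-l)!}=0 \tag{2}$$

with polynomials $P_l$ and $P_0\ne0$. The theorem was first printed without the factor $(n-l)^{n-l}/(n-l)!$, but the errata note that the argument does not establish that version.

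The proof in [10] uses Lipshitz's theory of multivariate holonomic series [8] to reduce the question to the non-holonomicity of $n^n$. The difficulty lies in this last result, which has several proofs. Gerhold [6] derives it from the transcendence of $e$. Flajolet, Gerhold and Salvy [5] use the structure theorem for singularities of linear differential equations. Bell, Gerhold, Klazar and Luca [2, Proposition 9] use Carlson's theorem and the singularity of $z^z$ at the origin.

The most elementary argument we know of, and the closest to ours, is that of Cadilhac, Mazowiecki, Paperman, Pilipczuk and Sénizergues [3, Theorem 16], which also excludes nonlinear recurrences for $n^n$. They use Fermat's little theorem and the Chinese remainder theorem to make bases and exponents independent modulo a prime. They then form a system of congruences, evaluate its Vandermonde determinant, multiply by the adjugate, and count the roots of a polynomial over a large finite field.

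We share with [3] the idea of applying Fermat's theorem to a supposed recurrence. In the linear problem considered here, we replace all the remaining steps by one subtraction in a recurrence of least order. The resulting proof needs no analysis, generating functions or determinants, and it treats every $L\ge1$ at once. It is complete in Sections 2.1 and 2.2. The rest of the paper proves the other two theorems of [10] and the withdrawn version of the main one.

## 2. Recurrences over Data Size

### 2.1. A Congruence for the Sum

Fix $L\ge1$ and write $t(n)=t_L(n)$. By (1), these numbers are positive integers. We need only one more fact about them.

**Proposition 1** *For every prime $p$ and every $n\ge0$,*

$$t(n+p)\equiv n\,t(n)\pmod p.$$

**Proof** Fermat's little theorem gives

$$(h+p)^{h+p}\equiv h\cdot h^h\pmod p\qquad(h\ge0), \tag{3}$$

which is the case $L=1$. In general, $t(n)$ is the image of $(x_1+\cdots+x_L)^n$ under the $\mathbb Z$-linear map that sends $x_1^{h_1}\cdots x_L^{h_L}$ to $h_1^{h_1}\cdots h_L^{h_L}$. We have

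$$(x_1+\cdots+x_L)^{n+p}\equiv(x_1+\cdots+x_L)^n\,(x_1^p+\cdots+x_L^p)\pmod p.$$

By (3), multiplying a monomial by $x_i^p$ multiplies its image by $h_i$ modulo $p$. So the last factor multiplies the image of each monomial of degree $n$ by $h_1+\cdots+h_L=n$. □

The use of such a linear map is the classical umbral method, as in Gessel's treatment of Touchard's congruence [7]. For $L=2$ the numbers $t(n)$ are the Schenker sums, whose congruences and valuations are studied in [1, 9].

### 2.2. Shortening a Recurrence

A *recurrence of order $r$* for a sequence $a(n)$ is an identity

$$\sum_{l=0}^{r}Q_l(n)\,a(n-l)=0\qquad\text{for all large } n,$$

where the $Q_l$ are complex polynomials and $Q_0$ is not the zero polynomial. A sequence that has a recurrence is called *holonomic*.

If all $a(n)$ are rational, we may take the $Q_l$ to have integer coefficients. Indeed, apply to their coefficients a $\mathbb Q$-linear map into $\mathbb Q$ that does not annihilate the leading coefficient of $Q_0$, and clear denominators.

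**Theorem 1** *For each fixed $L\ge1$, the sequence $\mathcal C(L,n)n^n/n!$ is not holonomic. In particular, there are no complex polynomials $P_l(L,n)$ with $P_0\neq0$ such that (2) holds for all large $L$ and $n$.*

**Proof 1** Multiplying a recurrence for $t(n)/n!$ by $n!$ gives a recurrence for $t(n)$. So suppose that $t$ has a recurrence, and take one of least order $r$, with integer coefficients:

$$E(n):=\sum_{l=0}^{r}Q_l(n)\,t(n-l)=0\qquad(n\ge n_0\ge r).$$

Since $t(n)>0$, we have $r\ge1$. Let $n\ge n_0$ and let $p$ be any prime. Modulo $p$, replacing $n$ by $n+p$ leaves $Q_l(n)$ unchanged and, by Proposition 1, multiplies $t(n-l)$ by $n-l$. Hence

$$0=E(n+p)-(n-r)E(n)\equiv\sum_{l=0}^{r-1}(r-l)\,Q_l(n)\,t(n-l)\pmod p. \tag{4}$$

The sum on the right does not depend on $p$. It is divisible by every prime, so it is zero. As $rQ_0\ne0$, this is a recurrence of order $r-1$, a contradiction.

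For the second claim, fix a large $L$ for which $P_0(L,\cdot)$ is not the zero polynomial, and apply the first. □

### 2.3. The Bivariate Function

The argument of [10] passes through the generating function

$$f(z,u)=\sum_{L\ge0}\sum_{n\ge0}t_L(n)\frac{z^n}{n!}u^L=1+u\,\mathcal B(z)+u^2\mathcal B(z)^2+\cdots,$$

where $\mathcal B(z)=\sum_{n\ge0}b(n)z^n$ and $b(n)=n^n/n!$. A bivariate series is *holonomic* if its partial derivatives span a finite-dimensional space over $\mathbb C(z,u)$. We did not need this notion above, and Theorem 2 of [10] now follows from Theorem 1. We write $n^{\underline k}=n(n-1)\cdots(n-k+1)$.

**Theorem 2** *The series $f(z,u)$ is not holonomic.*

**Proof 2** Otherwise $\sum_{i=1}^{d}c_i(z,u)\,\partial_z^if=0$ for some polynomials $c_i$, not all divisible by $u$. The coefficient of $u^1$ gives a nontrivial equation

$$\sum_{i}c_i(z,0)\,\mathcal B^{(i)}(z)=\sum_{i,j}c_{ij}z^j\mathcal B^{(i)}(z)=0.$$

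Let $s$ be the largest value of $i-j$ with $c_{ij}\ne0$. Taking the coefficient of $z^{n-s}$ gives a recurrence for $b(n)$ with $Q_0(n)=\sum_{i-j=s}c_{ij}\,n^{\underline i}$. This polynomial is nonzero because its terms have different degrees. That contradicts Theorem 1 for $L=1$. □

## 3. The Normalizing Sum without Weights

### 3.1. A Single-Sum Formula

For the remaining results we use a known form of (1). It can be obtained by coefficient extraction from the tree function [11, 12], and combinatorial treatments for small $L$ appear in [1, 4]. We include a direct count, based on the standard decomposition of a mapping into cycles and trees.

**Proposition 2** *For $L\ge2$ and $n\ge1$,*

$$t_L(n)=\sum_{k=0}^{n}\binom{k+L-2}{k}\,n^{\underline k}\,n^{n-k}. \tag{5}$$

**Proof** We count pairs consisting of a colouring of $\{1,\dots,n\}$ with colours $1,\dots,L$ and a colour-preserving map $\varphi$ from this set to itself. Choosing the colouring first gives (1).

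Under iteration of $\varphi$ every point reaches a cycle. So, for a given $\varphi$, a colouring amounts to a free choice of one colour for each cycle. For $i<L$, let $S_i$ be the union of the cycles of colour $i$; the other cycles have colour $L$. The pairs thus correspond bijectively to tuples $(\varphi,S_1,\dots,S_{L-1})$ in which the $S_i$ are disjoint, possibly empty sets and $\varphi$ permutes each of them.

There are $\binom{k+L-2}{k}$ choices of the sizes $|S_i|$ with total $k$. For each of these, the sets and their permutations can be chosen in $n^{\underline k}$ ways. The other values of $\varphi$ can be chosen in $n^{n-k}$ ways. □

Summing over $L$ gives the horizontal generating function of [10, Theorem 1] without Lagrange inversion.

**Theorem 3** *For $n\ge1$,*

$$\sum_{L\ge0}\mathcal C(L,n)\,n^nu^L=n^nu\left(1+\frac{u}{1-u}\sum_{k=0}^{n}\frac{n^{\underline k}}{n^k(1-u)^k}\right).$$

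**Proof 3** The terms $L=0$ and $L=1$ are $0$ and $n^nu$. For the others, insert (5) and use $\sum_{L\ge2}\binom{k+L-2}{k}u^L=u^2/(1-u)^{k+1}$. □

### 3.2. Recurrences for the Sum Itself

We can now prove the main theorem of [10] as it was first printed. The case $L=1$ cannot be used for this, since $\mathcal C(1,n)=1$ is holonomic. It is the only exception among $L\ge1$.

**Theorem 4** *For each fixed $L\ge2$, the sequence $\mathcal C(L,n)$ is not holonomic. In particular, there are no complex polynomials $P_l(L,n)$ with $P_0\ne0$ such that*

$$\sum_{l=0}^{r}P_l(L,n)\,\mathcal C(L,n-l)=0$$

*for all large $L$ and $n$.*

**Proof 4** Put $n=p$ in (5), where $p>L$ is prime. Every term with $k<p$ is divisible by $p^2$. The term $k=p$ equals $(p+L-2)!/(L-2)!$, which is divisible by $p$ exactly once. Hence $\mathcal C(L,p)=t_L(p)/p^p$ has denominator $p^{p-1}$ in lowest terms.

Suppose that there is a recurrence, and take it with integer coefficients. At a large prime $p$ it reads

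$$Q_0(p)\,\mathcal C(L,p)=-\sum_{l=1}^{r}Q_l(p)\frac{t_L(p-l)}{(p-l)^{p-l}}.$$

No denominator on the right is divisible by $p$, so $p^{p-1}$ divides $Q_0(p)$. But $0<|Q_0(p)|<p^{p-1}$ for large $p$, a contradiction. The second claim follows by fixing $L$ as in Proof 1. □

## 4. Conclusions

The theorem of Mononen and Myllymäki follows from two properties of the integers $n^n\mathcal C(L,n)$: they are positive, and a shift by a prime $p$ multiplies them by $n$ modulo $p$. The subtraction (4) then excludes a homogeneous linear recurrence over $n$ with polynomial coefficients for every fixed $L\ge1$. A look at denominators gives the same conclusion for $\mathcal C(L,n)$ itself when $L\ge2$. Nonlinear recurrences, and recurrences that shift $L$ and $n$ together, are not covered by these results.
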